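# Deep Solution Operators for Complementarity Problems at the Optimal Rate via One Proximal Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each dimension $d$ we construct one ReLU proximal neural network (ProxNet), of size polynomial in $d$, whose iterates solve every coercive linear complementarity problem, with the rescaled matrix and right-hand side as input. Each iteration halves the error bound, whatever the condition number. If $\Theta$ bounds the data and the inverse coercivity constant, the data-to-solution operator is thus emulated to accuracy $\varepsilon$ with size $d^{O(1)}\log(\Theta/\varepsilon)$. The bound of Schwab and Stein is polynomial in $\Theta$ and quadratic in $\log(1/\varepsilon)$. We prove that $\frac d4\log(\Theta/\varepsilon)$ neurons are necessary, so the new rate is optimal jointly in $\Theta$ and $\varepsilon$. The construction also covers Lorentz and semidefinite cones, and linear matrix inequalities.

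## 1 Introduction

After discretization, obstacle, contact and optimal stopping problems lead to the linear complementarity problem (LCP) of finding $x^*\in\mathbb R^d$ with

$$x^*\in\mathcal K,\qquad Ax^*-c\in\mathcal K,\qquad x^{*\top}(Ax^*-c)=0, \tag{1}$$

where $\mathcal K=\mathbb R^d_{\ge0}$. When many instances must be solved, it is natural to ask for one neural network that emulates the *data-to-solution operator* $(A,c)\mapsto x^*$ uniformly on the class

$$\mathcal D_\Theta:=\big\{(A,c):\ \|A\|_2\le\Theta,\ \ \|c\|_\infty\le\Theta,\ \ x^\top Ax\ge\Theta^{-1}\|x\|_2^2\ \text{ for all }x\big\},\qquad\Theta\ge2. \tag{2}$$

Building on the proximal network model of Combettes and Pesquet [4], Schwab and Stein [21, Theorem 5.8] obtained such networks by unrolling the projected Jacobi method with the approximate multiplications of [25]. For each accuracy $\varepsilon$ they construct a ProxNet of depth $O(\log(d/\varepsilon))$, and their proof applies it of the order of $\Theta^4\log(\Theta/\varepsilon)$ times. (Their upper bound on $A$ is stated for the quadratic form; the proof uses it for $\|A\|_2$, as in (2).) The total depth is therefore quadratic in $\log(1/\varepsilon)$ and polynomial in $\Theta$.

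Both features also occur in the size bounds for linear systems in [13] and in the recent work [5]. The latter obtains depth of order $\sqrt\kappa\,\log^2(1/\varepsilon)$, up to further logarithms, for symmetric positive definite matrices with condition number $\kappa$. The proximal operator networks of [12] reach logarithmic depth under a contraction assumption. Their layers, however, evaluate the objective function exactly, and their rate depends on the contraction factor. Algebraic mean-square rates for infinite-dimensional variational inequalities are proved in [22]. One could also emulate an interior point method gate by gate, in the manner of [11]. The resulting bound would still contain one logarithm for the number of steps and another for the precision of each multiplication. Fixed recurrent ReLU networks which reach every accuracy are studied in [8, 1], with exponential rates for univariate polynomials.

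We prove the following.

1. There is **one** ProxNet of size $d^{O(1)}$, independent of $\varepsilon$ and of $\Theta$, whose $k$-th iterate has error at most $3d^{5/4}\Theta^3\,2^{-k}$ on $\mathcal D_\Theta$. The parameter $\Theta$ enters only through a rescaling of input and output. The cone $\mathcal K$ may be any product of half-lines, Lorentz cones and semidefinite cones (Theorem 6.1).
2. For $\mathcal K=\mathbb R^d_{\ge0}$, $d\ge2$ and $\varepsilon\le2^{-9}$, the least size of a ReLU network with uniform error $\varepsilon$ on $\mathcal D_\Theta$ lies between
$$\tfrac d4\log(\Theta/\varepsilon)\qquad\text{and}\qquad d^{C}\log(\Theta/\varepsilon),$$
where $C$ is an absolute constant (Corollary 6.2 and Theorem 6.5).
3. For fixed $\Theta$, the second factor $\log(1/\varepsilon)$ in [21] can be removed at no cost in $d$. A fixed ProxNet with $O(\log d)$ parameters per matrix entry suffices (Theorem 6.4).

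The main idea is to iterate on the problem itself. We write (1) as a linear matrix inequality, relax it by $4^{-k}$, and change coordinates after each step so that the relaxed problem is again well scaled. A ReLU network can multiply a real number *exactly* by a short number whose digits it knows. If the changes of coordinates have short entries, then no error is ever committed, and the cost of a step does not depend on $k$.

The difficulty is that rounding a change of coordinates is discontinuous, while ProxNets are continuous. We run several copies with different rounding rules and repair failed copies by a median. This works only if all correct copies, despite their different histories, produce *identical* results under a given rule. We achieve this by taking the changes of coordinates from a group of triangular matrices over $\mathbb Z[\sqrt2]$, and by reducing each orbit of this group to a canonical representative.

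Several ingredients are known. Recentring and the logarithmic barrier come from interior point methods [9, 18], and the repeated solution of rescaled problems at fixed precision from iterative refinement [6, 16]. Digit extraction goes back to [3], and digit-wise updates of products to on-line arithmetic [24]. Digital control of real registers in ReLU networks appears in [1]. Medians over shifted grids are used in [15, 23, 17], restoration by majority in [19], and random shifts before rounding in [20]. Our reduction is a form of size reduction [14], combined with the classical embedding of $\mathbb Z[\sqrt2]$ as a planar lattice. To our knowledge, the resulting exact and continuous renormalization is new, as are the upper bounds that follow from it.

### 1.1 Layout

Section 2 collects exact operations of ReLU ProxNets. Section 3 introduces a normal form for matrix pencils, and Section 4 develops the reduction over $\mathbb Z[\sqrt2]$. Section 5 combines these into a ProxNet for linear matrix inequalities. Section 6 contains the results on LCPs, including the lower bound. Section 7 discusses limitations and open questions.

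### 1.2 Notation

The letter $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. We write $\log=\log_2$ and $\{y\}=y-\lfloor y\rfloor$. The symbols $\succeq$ and $\succ$ refer to the Loewner order, and $\|\cdot\|_F$ is the Frobenius norm. For an invertible matrix we set $\|g\|_\pm:=\max(\|g\|_2,\|g^{-1}\|_2)$. This quantity is submultiplicative. Polynomial time refers to the Turing model.

## 2 ReLU ProxNets

### 2.1 ProxNet Calculus

The function $\varrho(y)=\max(y,0)$, applied componentwise, is the proximity operator of the indicator function of the nonnegative orthant. In this paper a *ProxNet* is a map

$$\Psi=\mathcal A_{L+1}\circ\varrho\circ\mathcal A_L\circ\dots\circ\varrho\circ\mathcal A_1$$

with affine maps $\mathcal A_l$ between Euclidean spaces. This is a special case of [21, Definition 2.2]. Its *depth* is $L$, its *neurons* are the scalar activations, and its *weights* are the coefficients of the $\mathcal A_l$, including the biases. Its *size* is the total number of inputs, outputs, neurons and nonzero weights.

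We use the following standard facts.

* Since $y=\varrho(y)-\varrho(-y)$, a value can be carried through a layer at constant cost. Concatenation, and parallelization at equal depth, add sizes up to a constant factor.
* Weights of modulus at most $2^b$ can be reduced to modulus at most $2$, at the cost of a factor $O(b)$ in size. To this end, divide each affine map by $2^b$ and append $b$ doubling layers.
* The map $(y,h)\mapsto\Psi^h(y):=h\Psi(y/h)$, $h>0$, is realized by a ProxNet of comparable depth and size. To this end, carry $h$ along and multiply all biases by it.
* For odd $m$, the median of $m$ numbers is a ProxNet of size $O(m^2)$, obtained from a sorting network.

Medians of vectors are taken componentwise. If more than half of the arguments lie in an interval, then so does the median. In particular, if more than half of the arguments coincide, the median is their common value, whatever the other arguments are.

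### 2.2 Exact Operations with Digits

For $\zeta\in\{0,1\}$ and $|v|\le M$ we have

$$\zeta v=\varrho\big(v-M(1-\zeta)\big)-\varrho\big(-v-M(1-\zeta)\big). \tag{3}$$

**Lemma 2.1.** *Let $b\in\mathbb N$, $\delta\in(0,1)$ and $M\ge1$. Consider all $y\in[-2^b,2^b)$ with $\{y\}\le1-\delta$.*

*(a) A ProxNet of size $O(b^2)$, with weights $O(2^b/\delta)$, maps each such $y$ to the binary digits of $\lfloor y\rfloor+2^b$.*

*(b) A ProxNet $\mathcal M$ of depth and size $O(b)$ satisfies $\mathcal M(v,y)=v\lfloor y\rfloor$ for each such $y$ and all $|v|\le M$.*

*Proof.* Set $y_{b+1}=y+2^b$ and, for $l=b,\dots,0$,

$$\zeta_l=\varrho\Big(\frac{y_{l+1}-2^l}{\delta}+1\Big)-\varrho\Big(\frac{y_{l+1}-2^l}{\delta}\Big),\qquad y_l=y_{l+1}-2^l\zeta_l .$$

By induction, $y_{l+1}\in[0,2^{l+1})$ has fractional part $\{y\}$. Hence either $y_{l+1}\ge2^l$ and $\zeta_l=1$, or $y_{l+1}\le2^l-\delta$ and $\zeta_l=0$. This proves (a). For (b), accumulate $\sum_l2^l\zeta_lv-2^bv$ by means of (3) as the digits are produced. This needs only constant width. □

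Let $\mathbb G_b:=2^{-b}\mathbb Z^N\cap[-2^b,2^b)^N$. We encode $\tilde z\in\mathbb G_b$ by the binary digits of the integers $2^b\tilde z_i+2^{2b}$.

**Lemma 2.2.** *Let $\mathcal C$ be a Boolean circuit on $\mathbb G_b$ with $g$ gates. There is a ProxNet $\Psi$, of size polynomial in $N,b,g$ and with weights at most $2^{O(b)}N$, that has the following property. If $\|z\|_\infty\le2^b-1$, and $\mathcal C$ has the same output $\zeta$ at all $\tilde z\in\mathbb G_b$ with $\|\tilde z-z\|_\infty\le2^{-b}$, then $\Psi(z)=\zeta$.*

*Proof.* Let $\delta=1/(2N+1)$. For $a=0,\dots,2N$, apply Lemma 2.1(a), with $2b$ in place of $b$, to the numbers $2^bz_i+a\delta$. Feed the results into a copy of $\mathcal C$, realizing NOT by $1-\zeta_1$ and AND by $\varrho(\zeta_1+\zeta_2-1)$.

For each $i$, at most one $a$ satisfies $\{2^bz_i+a\delta\}>1-\delta$. So at least $N+1$ copies receive the exact code of the grid point $(2^{-b}\lfloor2^bz_i+a\delta\rfloor)_i$, and these copies return $\zeta$. The median of all copies is therefore $\zeta$. □

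## 3 Normal Forms of Matrix Pencils

Throughout Sections 3–5 we fix $d,n\in\mathbb N$ and set $r:=d+n+1$ and $\ell:=15d$.

### 3.1 Normal Pencils

A *pencil* is an affine map $S(y)=S_{d+1}+\sum_{i=1}^dy_iS_i$ from $\mathbb R^d$ to the symmetric $n\times n$ matrices. Adding a matrix to a pencil means adding it to $S_{d+1}$. Let $G$ be the group of $r\times r$ matrices

$$g=\begin{pmatrix}W_g&0\\0&T_g\end{pmatrix},\qquad W_g=\begin{pmatrix}U_g&0\\p_g^\top&1\end{pmatrix},$$

where $p_g\in\mathbb R^d$, and $U_g\in\mathbb R^{d\times d}$ and $T_g\in\mathbb R^{n\times n}$ are lower triangular with positive diagonal. The group acts linearly from the left on pencils by $(g\cdot S)_i=\sum_j(W_g)_{ij}T_gS_jT_g^\top$. Equivalently,

$$(g\cdot S)(y)=T_g\,S(p_g+U_g^\top y)\,T_g^\top. \tag{4}$$

**Definition 3.1.** A pencil $S$ is *regular* if $\Omega(S):=\{y:S(y)\succ0\}$ is nonempty and bounded. A pencil $B$ is *normal* if

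$$B_{d+1}=I,\qquad \operatorname{tr}B_i=0,\qquad\operatorname{tr}(B_iB_j)=\ell^{-2}\delta_{ij},\qquad i,j\le d.$$

For a normal pencil we have $\operatorname{tr}B(y)=n$ and $\|B(y)-I\|_F=\|y\|_2/\ell$. If $B(y)\succeq0$, then $n+\|y\|_2^2/\ell^2=\|B(y)\|_F^2\le n^2$. Therefore

$$\{y:\|y\|_2<\ell\}\subset\Omega(B)\subset\{y:\|y\|_2\le\ell n\}. \tag{5}$$

**Lemma 3.2.** *Every regular pencil has a unique representation $S=X(S)\cdot B$ with $X(S)\in G$ and $B$ normal. In particular, $X(g\cdot S)=gX(S)$ for $g\in G$. Suppose that, for some $M\ge r$ and some $y_0$,*

$$\max_i\|S_i\|_F\le M,\qquad\Omega(S)\subset\{y:\|y\|_2\le M\},\qquad S(y_0)\succeq M^{-1}I.$$

*Then $\|X(S)\|_\pm\le M^C$.*

*Proof.* The set $\Omega(S)$ contains no line, so $S_1,\dots,S_d$ are linearly independent. On $\Omega(S)$, the function $F=-\ln\det S$ has partial derivatives $-\operatorname{tr}(S^{-1}S_i)$ and the positive definite Hessian $H_{ij}=\operatorname{tr}(S^{-1}S_iS^{-1}S_j)$. It tends to infinity at the boundary. Hence it has a unique critical point $p$.

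By (4), $g\cdot S$ is normal if and only if

$$T_gS(p_g)T_g^\top=I,\qquad U_g\nabla F(p_g)=0,\qquad U_gH(p_g)U_g^\top=\ell^{-2}I.$$

This means that $p_g=p$, and that $T_g^{-1}$ and $U_g^{-1}$ are the Cholesky factors of $S(p)$ and $\ell^2H(p)$. Exactly one $g\in G$ has these properties, and $X(S)=g^{-1}$.

For the estimate, note that $\|p\|_2\le M$ and $\|S(p)\|_2\le M+\sqrt dM^2$. Since $\nabla F(p)=0$,

$$n=\operatorname{tr}\big(S(p)^{-1}S(y_0)\big)\ge M^{-1}\operatorname{tr}S(p)^{-1}.$$

Thus $\|S(p)^{-1}\|_2\le nM$ and $\|H(p)\|_2\le dn^2M^4$. These bounds control $T_g^{\pm1}$ and $U_g^{-1}$. Finally, (4) and (5) give $p+U_g^\top y\in\Omega(S)$ for $\|y\|_2<\ell$, so $\|U_g\|_2\le M/\ell$. □

The next lemma controls one refinement step by a bound that does not involve the conditioning of the original problem.

**Lemma 3.3.** *Let $B$ be normal, and let $0\preceq E\preceq B(y^*)$ for some $y^*$. Then $\|E\|_F\le n$, the pencil $B^+:=B-\frac34E$ is regular, and $\|X(B^+)\|_\pm\le r^C$.*

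*Proof.* We have $\|E\|_F\le\operatorname{tr}E\le\operatorname{tr}B(y^*)=n$. Moreover $\Omega(B^+)\subset\Omega(B)$, and

$$B^+(\tfrac34y^*)=\tfrac14I+\tfrac34\big(B(y^*)-E\big)\succeq\tfrac14I.$$

By (5), Lemma 3.2 applies with $M=15r^2$. □

### 3.2 Computation from Perturbed Data

We use the following case of the ellipsoid method [7, Theorem 4.3.13]. Let $f:\mathbb R^d\to\mathbb R$ be convex, and suppose that it can be evaluated at rational points to any number of digits in polynomial time. Given $R\ge 2$ and $\tau\in(0,1)$, one can find a rational $\tilde p$ with $\|\tilde p\|_2\le R+\tau$ such that $f(\tilde p)\le f(y)+\tau$ for all $\|y\|_2\le R-\tau$. The time is polynomial in $d$, $\log R$, $\log(1/\tau)$ and the description length of $f$.

**Lemma 3.4.** *There are a constant $C_1$ and an algorithm with the following property. Let $b\ge r$ be an integer, and let $S$ be regular with $\|X(S)\|_\pm\le2^b$. Given $b$ and a rational pencil $\tilde S$ whose entries are within $2^{-C_1b}$ of those of $S$, the algorithm computes $X(S)$ up to an error $2^{-b}$. Its running time is polynomial in $b$ and the encoding length of $\tilde S$.*

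*Proof.* Let $\tau=2^{-C_1b}$. The implied constants below do not depend on $C_1$. We keep the notation of the proof of Lemma 3.2. The assumption gives $\|S_i\|_F\le2^{O(b)}$, $\|p\|_2\le2^b$ and $S(p)\succeq4^{-b}I$. It also shows that the spectra of $S(p)$ and $H(p)$ lie in $[2^{-O(b)},2^{O(b)}]$.

Let $\lambda_0=4^{-b}/2$. Define $\phi(\lambda)=-\ln\lambda$ for $\lambda\ge\lambda_0$, and continue $\phi$ to the left by its tangent. The functions $f(y)=\operatorname{tr}\phi(S(y))$ and $\tilde f(y)=\operatorname{tr}\phi(\tilde S(y))$ are convex on $\mathbb R^d$. Since $\phi$ is $\lambda_0^{-1}$-Lipschitz, Weyl's inequality gives $|f(y)-\tilde f(y)|\le2^{O(b)}\tau$ for $\|y\|_2\le2^{b+2}$. Eigenvalues of rational symmetric matrices can be approximated in polynomial time. So the ellipsoid method applies to $\tilde f$ with $R=2^{b+1}$, and it yields a point $\tilde p$ with

$$f(\tilde p)-f(p)\le2^{O(b)}\tau.$$

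Now let $v^\top H(p)v\le\frac14$, and let $\lambda_j$ be the eigenvalues of $S(p)^{-1/2}(\sum_iv_iS_i)S(p)^{-1/2}$. Then $\sum_j\lambda_j=0$ and $\sum_j\lambda_j^2=v^\top H(p)v$. In particular $|\lambda_j|\le\frac12$ and $S(p+v)\succeq\lambda_0I$, so that

$$f(p+v)-f(p)=\sum_j\big(\lambda_j-\ln(1+\lambda_j)\big)\ge\tfrac14\,v^\top H(p)v.$$

By convexity, $f(p+v)-f(p)\ge\frac1{16}$ for all other $v$. For large $C_1$ it follows that $\|\tilde p-p\|_2\le2^{O(b)}\sqrt\tau$.

The matrix $X(S)$ is obtained from $S$ and $p$ in a bounded number of stages, which consist of sums, products, inversions and Cholesky factorizations. By the spectral bounds, each stage is $2^{O(b)}$-Lipschitz within distance $2^{-O(b)}$ of its exact argument. For a factorization $Q=LL^\top$ this holds because $L^{-1}\,\mathrm dL$ is the lower triangular part of $L^{-1}\,\mathrm dQ\,L^{-\top}$, with halved diagonal. Each stage can be evaluated to $O(b)$ digits in polynomial time, by rational Gaussian elimination and approximate square roots. Applying the stages to $\tilde S$ and $\tilde p$ proves the claim, provided $C_1$ is large enough. □

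## 4 Reduction over $\mathbb Z[\sqrt2]$

### 4.1 Reduced Representatives

A prime denotes the conjugation $(a_0+\sqrt2a_1)'=a_0-\sqrt2a_1$ of $\mathbb Z[\sqrt2]$, applied entrywise to matrices. The unit $u:=3+2\sqrt2$ satisfies $u'=u^{-1}$. We work in this ring because it contains a scaling factor $u>1$ together with its inverse.

Let $\Gamma\subset G$ be the subgroup of matrices with entries in $\mathbb Z[\sqrt2]$ whose diagonal entries are integer powers of $u$. For $\eta\in\Gamma$ set $\operatorname{ht}(\eta):=\max(\|\eta\|_\pm,\|\eta'\|_\pm)$. Every entry $a_0+\sqrt2a_1$ of $\eta$ satisfies $|a_0|,|a_1|\le\operatorname{ht}(\eta)$. To keep entries short we must therefore control conjugates as well, and an auxiliary matrix $Y$ serves this purpose.

Let $\Delta(g)$ be the diagonal part of $g\in G$. The map $\Delta$ is a homomorphism, and we denote its kernel by $G_1$. Since $\Delta(\eta')=\Delta(\eta)^{-1}$, the group $\Gamma$ acts on $G\times G_1$ by

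$$\eta\cdot(X,Y):=\big(\eta X,\ \eta'\,Y\Delta(\eta)\big). \tag{6}$$

We introduce real coordinates $(\theta,\alpha,\beta)$ on $G\times G_1$ by

$$X_{ii}=u^{\theta_i},\qquad X\Delta(X)^{-1}=\alpha+\sqrt2\beta,\qquad Y=\alpha-\sqrt2\beta.$$

The free coordinates are the $\theta_i$ with $i\ne d+1$, and the $\alpha_{ij},\beta_{ij}$ with $i>j$ inside one of the two blocks. They define a bijection $\chi:G\times G_1\to\mathbb R^q$ with $q\le r^2$. We use $\chi$ to transfer the action (6) to $\mathbb R^q$, where it reads

$$\theta_i\mapsto\theta_i+\log_u\eta_{ii},\quad\ \alpha+\sqrt2\beta\mapsto\eta(\alpha+\sqrt2\beta)\Delta(\eta)^{-1},\quad\ \alpha-\sqrt2\beta\mapsto\eta'(\alpha-\sqrt2\beta)\Delta(\eta')^{-1}. \tag{7}$$

The last two maps have conjugate coefficients. Hence $\eta$ acts on $\mathbb R^q$ by an affine map with integer coefficients. Its Lipschitz constant in the maximum norm is at most $3r\operatorname{ht}(\eta)^2$.

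We call $\xi=\chi(X,Y)$ *$b$-bounded* if $\|X\|_\pm,\|Y\|_\pm\le2^b$. We claim that

$$\xi\in[-1,1]^q\quad\Longrightarrow\quad\xi\text{ is }O(r)\text{-bounded, and }|X_{ij}|\le(1+\sqrt2)u<15. \tag{8}$$

Indeed, $u^{-1}\le X_{ii}\le u$. The matrices $\alpha\pm\sqrt2\beta$ are unit lower triangular with entries of modulus at most $1+\sqrt2<3$. By forward substitution, the entries of their inverses are bounded by $4^r$.

**Lemma 4.1.** *For $\sigma\in[0,1)^q$ and $\xi\in\mathbb R^q$ there is exactly one $\eta=\eta_\sigma(\xi)\in\Gamma$ with*

$$\eta\cdot\xi+\sigma\in[0,1)^q.$$

*If $\xi$ is $b$-bounded with $b\ge r$, then $\operatorname{ht}(\eta)$ and the Lipschitz constant of $\eta$ are at most $2^{O(b)}$. If, in addition, $\xi$ and $\sigma$ are rational, then $\eta$ can be computed in time polynomial in $b$ and their encoding length.*

*Proof.* Write $\eta=\nu\Lambda$ with $\Lambda=\Delta(\eta)$ and $\nu\in\Gamma\cap G_1$. This parametrizes $\Gamma$ bijectively by $q$ integers, namely the exponents of $\Lambda$ and the two integer components of each free entry $\nu_{ij}$. We list the exponents first, and then the entries of $\nu$ row by row, from right to left. We order the coordinates of $\mathbb R^q$ in the same way.

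By (7), the exponents are added to the $\theta_i$. Let $Z^\pm=\alpha\pm\sqrt2\beta$ belong to the point $\Lambda\cdot\xi$. Then

$$(\nu Z^+)_{ij}=\nu_{ij}+\sum_{j<l\le i}\nu_{il}Z^+_{lj},\qquad(\nu'Z^-)_{ij}=\nu'_{ij}+\sum_{j<l\le i}\nu'_{il}Z^-_{lj}.$$

So the two integer components of $\nu_{ij}$ are added to $\alpha_{ij}$ and $\beta_{ij}$, and the remaining terms involve only earlier parameters. If $a_1,\dots,a_q$ are the parameters of $\eta$, we thus have

$$(\eta\cdot\xi)_l=a_l+f_l(\xi,a_1,\dots,a_{l-1}),\qquad l=1,\dots,q, \tag{9}$$

for certain functions $f_l$. The unique solution is given successively by $a_l=-\lfloor f_l+\sigma_l\rfloor$.

Let $\xi=\chi(X,Y)$ and $\eta\cdot\xi=\chi(\hat X,\hat Y)$. The latter point lies in $[-1,1]^q$, and

$$\eta=\hat XX^{-1},\qquad\eta'=\hat Y\Delta(\eta)^{-1}Y^{-1}.$$

Hence (8) gives $\operatorname{ht}(\eta)\le2^{O(b)}$, and the Lipschitz bound follows. In particular, the integer components of $\Lambda^{\pm1}$ and $\nu$ have $O(b)$ digits. For rational input, the recursion can therefore be carried out exactly in polynomial time. □

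### 4.2 Stable Shifts

Let $\delta:=1/(16q)$. We call $\sigma$ *safe for* $\xi$ if

$$\eta_\sigma(\xi)\cdot\xi+\sigma\in[\delta,1-\delta]^q.$$

Uniqueness in Lemma 4.1 gives $\eta_\sigma(\gamma\cdot\xi)=\eta_\sigma(\xi)\gamma^{-1}$ for $\gamma\in\Gamma$. Safety thus depends only on the orbit of $\xi$.

**Lemma 4.2.** *There are an odd number $m=O(r^3)$ and shifts $\sigma^1,\dots,\sigma^m\in\delta\mathbb Z^q\cap[0,1)^q$ such that, for every $\xi\in\mathbb R^q$, more than half of the shifts are safe for $\xi$.*

*Proof.* Call $\sigma$ *good* for $\xi$ if $\eta_\sigma(\xi)\cdot\xi+\sigma\in[2\delta,1-2\delta)^q$. Fix $\xi$, and draw $\sigma$ uniformly from $\delta\mathbb Z^q\cap[0,1)^q$. By (9), the $l$-th coordinate of $\eta_\sigma(\xi)\cdot\xi+\sigma$ equals $\{f_l+\sigma_l\}$, where $f_l$ is determined by $\xi$ and $\sigma_1,\dots,\sigma_{l-1}$. This coordinate lies outside $[2\delta,1-2\delta)$ with probability $4\delta$. So $\sigma$ is good with probability at least $\frac34$. By Hoeffding's inequality, more than half of $m$ independent shifts are good, except with probability at most $\exp(-m/8)$.

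By (8) and Lemma 4.1, all maps $\eta_\sigma(\xi)$ with $\xi\in[0,1]^q$ have a common Lipschitz bound $L=2^{O(r)}$. Choose a $\delta/L$-net of $[0,1]^q$, in the maximum norm, with $2^{O(rq)}$ points. For a suitable odd $m=O(rq)$, a union bound yields shifts of which more than half are good at every net point.

Now let $\xi$ be arbitrary. After reduction with the shift $0$, we may assume $\xi\in[0,1)^q$. Let $\xi_0$ be a nearest net point, let $\sigma^j$ be good for $\xi_0$, and set $\eta=\eta_{\sigma^j}(\xi_0)$. Then $\eta\cdot\xi+\sigma^j\in[\delta,1-\delta]^q$. By uniqueness $\eta=\eta_{\sigma^j}(\xi)$, so $\sigma^j$ is safe for $\xi$. □

We fix these shifts from now on. They depend only on $d$ and $n$.

## 5 ProxNets and Linear Matrix Inequalities

### 5.1 Exact Reduction by ProxNets

A *state* is a tuple $z=(S,E,W,Y)$. Here $S$ is a pencil, $E$ is a symmetric $n\times n$ matrix, and $W$ and $Y$ are lower triangular matrices of orders $d+1$ and $r$. The matrix $E$ will hold the current relaxation, and $W$ the accumulated change of variables. Listing all entries on and below the diagonals identifies states with vectors in $\mathbb R^N$, where $N=O(r^3)$. The group $\Gamma$ acts linearly on states by

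$$\eta\cdot z:=\big(\eta\cdot S,\ T_\eta ET_\eta^\top,\ W_\eta W,\ \eta'Y\Delta(\eta)\big)=:\rho(\eta)z.$$

Each entry of $\rho(\eta)$ is a sum of at most two products of at most three entries of $\eta$ and $\eta'$. Thus $\rho(\eta)=\rho_0+\sqrt2\rho_1$ with integer matrices $\rho_0,\rho_1$ whose entries are $O(\operatorname{ht}(\eta)^3)$.

If $S$ is regular and $Y\in G_1$, we define

$$\xi(z):=\chi(X(S),Y),\qquad\operatorname{red}_j(z):=\eta_{\sigma^j}(\xi(z))\cdot z.$$

Lemma 3.2 gives $\xi(\gamma\cdot z)=\gamma\cdot\xi(z)$, and therefore

$$\operatorname{red}_j(\gamma\cdot z)=\operatorname{red}_j(z),\qquad\gamma\in\Gamma. \tag{10}$$

We call such a state *$b$-bounded* if $\xi(z)$ is $b$-bounded and $\|z\|_\infty\le2^b$.

**Proposition 5.1.** *For every integer $b\ge r$ and every $j\le m$ there is a ProxNet $\Psi_j$, of size at most $b^C$ and with weights at most $2^{O(b)}$, such that*

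$$\Psi_j(z)=\operatorname{red}_j(z)$$

*whenever $z$ is $b$-bounded and $\sigma^j$ is safe for $\xi(z)$.*

*Proof.* Let $z$ be such a state, and set $\xi=\xi(z)$ and $\eta=\eta_{\sigma^j}(\xi)$. Let $L=2^{O(b)}$ be the Lipschitz bound from Lemma 4.1.

The maps $\chi$ and $\chi^{-1}$ are $2^{O(b)}$-Lipschitz within distance $2^{-O(b)}$ of a $b$-bounded point, and $\chi$ can be evaluated there to any number of digits in polynomial time. We apply Lemma 3.4 with a sufficiently large multiple of $b$. This gives an integer $\bar b=O(b)$, with $\bar b>b$, and a polynomial-time algorithm, both independent of $z$, with the following property. From any $\tilde z\in\mathbb G_{\bar b}$ with $\|\tilde z-z\|_\infty\le2^{-\bar b}$, it computes a rational $(b+1)$-bounded point $\tilde\xi$ with $\|\tilde\xi-\xi\|_\infty<\delta/L$.

Since $\sigma^j$ is safe, $\eta\cdot\tilde\xi+\sigma^j\in(0,1)^q$. Hence $\eta_{\sigma^j}(\tilde\xi)=\eta$. By Lemma 4.1 the algorithm can go on to compute $\eta$, and then the binary digits of the positive and negative parts of $\rho_0$ and $\rho_1$, in a fixed format of $O(b)$ digits per entry. This output is the same for all admissible $\tilde z$.

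On all other inputs we stop the algorithm when it exceeds its polynomial time bound. It is then realized by a Boolean circuit of polynomial size [2, Theorem 6.6]. By Lemma 2.2, a ProxNet computes the digits exactly from the real vector $z$. Finally, each component of $\rho(\eta)z$ is a sum of products of one digit and one component of $z$, with coefficients $\pm2^l$ or $\pm\sqrt2\,2^l$. These products are computed exactly by (3) with $M=2^b$. □

### 5.2 Solution of Linear Matrix Inequalities

**Assumption 5.2.** The pencil $P$ satisfies $\max_i\|P_i\|_F\le2^r$ and $\Omega(P+I)\subset\{x:\|x\|_2\le2^r\}$. There is a point $x^*$ with $P(x^*)\succeq0$.

Neither strict feasibility nor uniqueness is assumed.

**Theorem 5.3.** *There are a ProxNet $\Phi:\mathbb R^{mN}\to\mathbb R^{mN}$, an affine map $\mathcal I$ from pencils to $\mathbb R^{mN}$, and coordinate projections $\Pi_1,\dots,\Pi_m:\mathbb R^{mN}\to\mathbb R^d$, all depending only on $d$ and $n$, with the following properties. The ProxNet $\Phi$ has size at most $r^C$ and weights of modulus at most $2$. For every $P$ satisfying Assumption 5.2 and every $k\ge1$, more than half of the points $x^{k,j}:=\Pi_j\Phi^k(\mathcal I(P))$ satisfy*

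$$P(x^{k,j})+4^{-k}I\succ0.$$

*Proof.* Define the linear map

$$D(S,E,W,Y):=\big(S-\tfrac34E,\ \tfrac14E,\ W,\ Y\big).$$

By (4), it commutes with the action of $\Gamma$. The states $z_k:=(P+4^{-k}I,\ 4^{-k}I,\ I,\ I)$ satisfy $Dz_k=z_{k+1}$. Their pencils are regular, because $x^*\in\Omega(P+4^{-k}I)\subset\Omega(P+I)$.

*Step 1: uniform bounds.* We show that there is an integer $b=O(r)$, with $b\ge r$, such that $z_1$ and all states $D\operatorname{red}_j(z_k)$, $k\ge1$, $j\le m$, are $b$-bounded. For $z_1$ this follows from Lemma 3.2 with $M=2^{r+1}$.

Write $\operatorname{red}_j(z_k)=\gamma\cdot z_k=(S,E,W,Y)$ and $X=X(S)$. By (8), $\|X\|_\pm,\|Y\|_\pm\le2^{O(r)}$. Set

$$g:=X^{-1}\gamma,\qquad B:=g\cdot(P+4^{-k}I),\qquad E^\circ:=4^{-k}T_gT_g^\top.$$

Then $B$ is normal, and

$$S=X\cdot B,\qquad E=T_XE^\circ T_X^\top,\qquad W=W_\gamma=W_XW_g. \tag{11}$$

Define $y^*$ by $p_g+U_g^\top y^*=x^*$. Then $B(y^*)=T_gP(x^*)T_g^\top+E^\circ\succeq E^\circ$. So Lemma 3.3 applies, and in particular $\|E^\circ\|_F\le n$.

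By (4) and (5), $p_g+U_g^\top y\in\Omega(P+I)$ for $\|y\|_2<\ell$. Hence $\|p_g\|_2,\|U_g\|_2\le2^r$. By (11), all entries of $\operatorname{red}_j(z_k)$ are therefore at most $2^{O(r)}$, and so are those of its image under $D$. The pencil of this image is $X\cdot(B-\frac34E^\circ)$. By Lemmas 3.2 and 3.3 it is regular, and

$$\big\|X\big(S-\tfrac34E\big)\big\|_\pm\le\|X\|_\pm\,r^C\le2^{O(r)}.$$

This proves the claim, with $b$ independent of $k$ and $P$.

*Step 2: reduced states contain feasible points.* In the same notation, (8) gives $\|p_X\|_2<15\sqrt d\le\ell$. By (4) and (5),

$$T_\gamma\big(P(p_\gamma)+4^{-k}I\big)T_\gamma^\top=S(0)=T_XB(p_X)T_X^\top\succ0.$$

Thus $P(p_\gamma)+4^{-k}I\succ0$. The vector $p_\gamma$ consists of the first $d$ entries of the last row of $W$.

*Step 3: the ProxNet.* Let $\Psi_j$ be given by Proposition 5.1, with $b$ from Step 1. Define

$$\Phi(z^1,\dots,z^m)_j:=\operatorname{med}\big(\Psi_j(Dz^1),\dots,\Psi_j(Dz^m)\big),\qquad\mathcal I(P):=(z_0,\dots,z_0).$$

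Let $\Pi_j$ extract the first $d$ entries of the last row of $W$ from the $j$-th state. By Section 2.1, $\Phi$ can be realized with size $r^C$ and weights of modulus at most $2$.

Let $J_k$ be the set of $j$ for which $\sigma^j$ is safe for $\xi(z_k)$. By Lemma 4.2, $|J_k|>m/2$. Let $z^{k,j}$ be the $j$-th state in $\Phi^k(\mathcal I(P))$. We prove by induction that

$$z^{k,j}=\operatorname{red}_j(z_k)\qquad\text{for all }k\ge1\text{ and }j\in J_k. \tag{12}$$

For $k=1$, all arguments of the median equal $\Psi_j(z_1)=\operatorname{red}_j(z_1)$.

Assume (12) for some $k$, and let $i\in J_k$ and $j\in J_{k+1}$. The state $Dz^{k,i}$ is $b$-bounded by Step 1. It lies in the orbit of $z_{k+1}$, because $D$ commutes with $\Gamma$. Hence $\sigma^j$ is safe for $\xi(Dz^{k,i})$. Proposition 5.1 and (10) give

$$\Psi_j(Dz^{k,i})=\operatorname{red}_j(z_{k+1}).$$

The right-hand side does not depend on $i$, and $|J_k|>m/2$. So it equals the median. This proves (12), and Step 2 completes the proof. □

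## 6 Linear Matrix Complementarity Problems

### 6.1 Cones and Data

Let $d\ge2$. Let $\mathcal K\subset\mathbb R^d$ be a product of half-lines, Lorentz cones $\{(x_0,\bar x):x_0\ge\|\bar x\|_2\}$, and cones of positive semidefinite matrices, the latter in orthonormal coordinates. Then $\mathcal K$ is self-dual. There are a linear map $\mathcal L$ into the symmetric matrices of some order at most $d$, and a vector $e$, such that

$$\mathcal K=\{x:\mathcal L(x)\succeq0\},\qquad\mathcal L(e)=I,\qquad\|e\|_2\le\sqrt d,\qquad\|\mathcal L(x)\|_2\le\sqrt2\,\|x\|_2.$$

Indeed, let $\mathcal L$ be block diagonal. Its block is the scalar or matrix itself for a half-line or a semidefinite cone, and $\left(\begin{smallmatrix}x_0&\bar x^\top\\ \bar x&x_0I\end{smallmatrix}\right)$ for a Lorentz cone.

For $(A,c)\in\mathcal D_\Theta$, problem (1) is equivalent to a coercive variational inequality on $\mathcal K$. It therefore has a unique solution [10, Chapter II]. From $\Theta^{-1}\|x^*\|_2^2\le x^{*\top}Ax^*=c^\top x^*$ we obtain

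$$\|x^*\|_2\le R:=\sqrt d\,\Theta^2.$$

### 6.2 Solution of Parametric Matrix LCPs by One ProxNet

We can now prove the main result.

**Theorem 6.1.** *There are an affine map $\mathcal E$ and ProxNets $\Phi$ and $\mathcal R$, depending only on $\mathcal K$, with the following properties. All three have size at most $d^C$, and the weights of $\Phi$ and $\mathcal R$ have modulus at most $2$. For every $\Theta\ge2$, every $(A,c)\in\mathcal D_\Theta$ and every $k\ge1$, the vector*

$$x^k:=R\,\big(\mathcal R\circ\Phi^k\circ\mathcal E\big)\Big(\frac A\Theta,\frac c{\Theta R}\Big)$$

*satisfies*

$$\|x^k-x^*\|_2\le3\,d^{5/4}\,\Theta^3\,2^{-k}.$$

*Proof.* Replace $(A,c,x^*)$ by $(A/\Theta,\ c/(\Theta R),\ x^*/R)$. This preserves (1). Now $\|A\|_2$, $\|c\|_2$ and $\|x^*\|_2$ are at most $1$, and $A_s:=\frac12(A+A^\top)\succeq\Theta^{-2}I$. Consider the pencil

$$P(x):=\operatorname{diag}\left(\mathcal L(x),\ \ \mathcal L(Ax-c),\ \ \begin{pmatrix}A_s&A_sx\\x^\top A_s&c^\top x\end{pmatrix},\ \ \begin{pmatrix}1&x^\top\\x&I\end{pmatrix}\right).$$

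It has order $n\le4d+2$. Its coefficients are affine in $(A,c)$ and satisfy $\|P_i\|_F\le2\sqrt n\le2^r$. By the last block, $\|x\|_2<2$ on $\Omega(P+I)$. Since $c^\top x^*=x^{*\top}A_sx^*$, the third block of $P(x^*)$ equals $(I\ \ x^*)^\top A_s(I\ \ x^*)\succeq0$. The other blocks of $P(x^*)$ are positive semidefinite by (1) and $\|x^*\|_2\le1$. Thus Assumption 5.2 holds.

Take $\Phi$ from Theorem 5.3, and set $\mathcal E(A,c):=\mathcal I(P)$ and $\mathcal R:=\operatorname{med}(\Pi_1,\dots,\Pi_m)$.

Let $t=4^{-k}$, and suppose that $P(x)+tI\succ0$. Put $s=Ax-c$ and $s^*=Ax^*-c$. We use the first two blocks, and test the third with the vector $(x,-1)$. This gives

$$x+te\in\mathcal K,\qquad s+te\in\mathcal K,\qquad x^\top s\le t(1+\|x\|_2^2)\le5t. \tag{13}$$

By self-duality, $(x+te)^\top s^*\ge0$ and $(s+te)^\top x^*\ge0$. Since $x^{*\top}s^*=0$ and $\|s^*\|_2\le2$, we find

$$\Theta^{-2}\|x-x^*\|_2^2\le(x-x^*)^\top(s-s^*)=x^\top s-x^\top s^*-s^\top x^*\le5t+t\,e^\top(s^*+x^*)\le8\sqrt d\,t.$$

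By Theorem 5.3, more than half of the points $x^{k,j}$ are therefore within $3d^{1/4}\Theta2^{-k}$ of $x^*$. Their median satisfies the same bound in each component. Passing to the Euclidean norm and multiplying by $R$ proves the claim. □

**Corollary 6.2.** *For all $\Theta\ge2$ and $\varepsilon\in(0,1)$ there is a ProxNet of depth and size at most $d^C\log(\Theta/\varepsilon)$ that approximates the data-to-solution operator on $\mathcal D_\Theta$ with uniform error at most $\varepsilon$.*

*Proof.* Concatenate $k=\lceil\log(3d^{5/4}\Theta^3/\varepsilon)\rceil$ copies of $\Phi$ in Theorem 6.1. □

**Remark 6.3.** Coercivity was not used in deriving (13). Suppose only that $A_s\succeq0$, that $\|A\|_2,\|c\|_2\le1$, and that (1) has a solution of norm at most $1$. Then more than half of the points $x^{k,j}$ produced by the same ProxNet satisfy (13) with $t=4^{-k}$. After scaling, this covers the optimality systems of solvable linear and convex quadratic programs, with the constraint matrix as input and without any nondegeneracy assumption.

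### 6.3 A Smaller ProxNet for Well-Conditioned LCPs

For moderate $\Theta$, translations alone suffice as changes of coordinates. This gives a much smaller ProxNet, which is still independent of $\varepsilon$.

**Theorem 6.4.** *Let $\mathcal K=\mathbb R^d_{\ge0}$ and $\Theta\ge2$, and let $\mathcal J\subset\{1,\dots,d\}^2$ contain the diagonal. There are a ProxNet $\Phi_\Theta$ of depth $O(\Theta^4\log(d\Theta))$ and size $O(\Theta^4|\mathcal J|\log(d\Theta))$, an affine map $\mathcal E_\Theta$ and a coordinate projection $\Pi$ such that*

$$\big\|\Pi\,\Phi_\Theta^k(\mathcal E_\Theta(A,c))-x^*\big\|_2\le\max(1,\|x^*\|_2)\,2^{-k},\qquad k\ge0,$$

*for all $(A,c)\in\mathcal D_\Theta$ with $A$ supported on $\mathcal J$.*

*Proof.* Let $\omega=\Theta^{-3}$. Then $\|I-\omega A\|_2^2\le1-2\omega\Theta^{-1}+\omega^2\Theta^2=1-\Theta^{-4}$. So $x\mapsto\varrho(x-\omega(Ax-c))$ is a contraction with constant $\lambda:=1-\frac12\Theta^{-4}$, and its fixed point is $x^*$.

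The state consists of $x$, $c$, a mesh width $h>0$, and numbers $hA_{ij}$, $v_j^a$ and $w_{ij}^a$ for $(i,j)\in\mathcal J$ and $a\in\{0,1,2\}$. Call $a$ *valid for $j$* if $\{x_j/h+a/3\}\le\frac23$. For each $j$, at least two values of $a$ are valid. We maintain the invariant

$$v_j^a=h\lfloor x_j/h+a/3\rfloor,\qquad w_{ij}^a=A_{ij}v_j^a\qquad\text{whenever $a$ is valid for $j$.} \tag{14}$$

It holds initially with $x=0$, $v=0$, $w=0$ and $h=1/(8d\Theta^2)$. This choice defines $\mathcal E_\Theta$.

Let $\mathcal M$ be given by Lemma 2.1(b) with $\delta=\frac13$, $M=\Theta$, and the least $b$ such that $2^b>48Rd\Theta^2+3$. Then $b=O(\log(d\Theta))$. One step, with a prescribed choice $h^+\in\{h,h/2\}$, computes for $\bar a\in\{0,1,2\}$

$$\begin{aligned}
x_i^+&=\varrho\Big(x_i-\omega\sum_{j:(i,j)\in\mathcal J}\operatorname{med}_aw_{ij}^a+\omega c_i\Big),&\quad y_j^{a\bar a}&=x_j^+-v_j^a+\bar ah^+/3,\\
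(v_j^{\bar a})^+&=\operatorname{med}_a\big(v_j^a+\mathcal M^{h^+}(h^+,y_j^{a\bar a})\big),&\quad(w_{ij}^{\bar a})^+&=\operatorname{med}_a\big(w_{ij}^a+\mathcal M^{h^+}(h^+A_{ij},y_j^{a\bar a})\big).
\end{aligned}$$

By Section 2.1, a step is a ProxNet of depth $O(b)$ and size $O(|\mathcal J|b)$. Let $\Phi_\Theta$ consist of $K=\lceil3\Theta^4\rceil$ steps, of which only the last halves $h$.

We prove the invariant and the error bound by a joint induction over the steps. If (14) holds, then $|\operatorname{med}_aw_{ij}^a-A_{ij}x_j|\le|A_{ij}|h$. Hence

$$\|x^+-x^*\|_2\le\lambda\|x-x^*\|_2+\omega d\Theta h.$$

Let $\epsilon_k$ be the error after $k$ applications of $\Phi_\Theta$. During the next application we have $h=2^{-k}/(8d\Theta^2)$, so that $\omega d\Theta h/(1-\lambda)=2^{-k}/4$. All intermediate errors are thus at most $\epsilon_k+2^{-k}/4$. Since $\lambda^K\le\frac14$, we also get $\epsilon_{k+1}\le(\epsilon_k+2^{-k})/4$. This propagates the bound $\epsilon_k\le\max(1,\|x^*\|_2)2^{-k}\le R2^{-k}$.

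It follows that $|x_j^+-x_j|\le3R2^{-k}=24Rd\Theta^2h$. So $|y_j^{a\bar a}|/h^+<2^b$ whenever $a$ is valid before the step. For such $a$ we also have $v_j^a\in h^+\mathbb Z$. If $\bar a$ is valid after the step, then $\{y_j^{a\bar a}/h^+\}\le\frac23$, so $\mathcal M$ is exact. The corresponding arguments of the two medians equal

$$v_j^a+h^+\lfloor y_j^{a\bar a}/h^+\rfloor=h^+\lfloor x_j^+/h^++\bar a/3\rfloor$$

and $A_{ij}$ times this number, respectively. This holds for at least two values of $a$. Hence (14) holds after the step. □

### 6.4 Lower Bound

We use the standard method of counting affine pieces, cf. [25]. The weights and the depth are unrestricted.

**Theorem 6.5.** *Let $\mathcal K=\mathbb R^d_{\ge0}$, $\Theta\ge2$ and $0<\varepsilon\le2^{-9}$. A ProxNet that approximates $x^*$ with error at most $\varepsilon$ for all $(A,c)\in\mathcal D_\Theta$ with diagonal $A$ has at least $\frac d4\log(\Theta/\varepsilon)$ neurons.*

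*Proof.* Take $A=\Theta^{-1}\operatorname{diag}(a)$ with $a\in[1,2]^d$, and $c=(\Theta,\dots,\Theta)^\top$. Then $x_i^*=\Theta^2/a_i$. If the ProxNet has $\mathsf N$ neurons, its activation patterns partition $[1,2]^d$ into at most $2^{\mathsf N}$ convex sets, on each of which it is affine.

Let $a$ and $\bar a$ belong to the same set. The second difference of the ProxNet at $a$, $\frac12(a+\bar a)$, $\bar a$ vanishes. Hence, for every $i$,

$$4\varepsilon\ge\Theta^2\Big(\frac1{a_i}+\frac1{\bar a_i}-\frac4{a_i+\bar a_i}\Big)=\frac{\Theta^2(a_i-\bar a_i)^2}{a_i\bar a_i(a_i+\bar a_i)}\ge\frac{\Theta^2}{16}(a_i-\bar a_i)^2.$$

Each set thus has volume at most $(8\sqrt\varepsilon/\Theta)^d$, and so $\mathsf N\ge d\log\big(\Theta/(8\sqrt\varepsilon)\big)$. Finally, $\Theta/(8\sqrt\varepsilon)\ge(\Theta/\varepsilon)^{1/4}$, because $\Theta^3\ge8\ge4096\,\varepsilon$. □

Corollary 6.2 is therefore sharp in $\Theta$ and $\varepsilon$. In particular, the uniform error of the iterates of a fixed ProxNet cannot decay faster than geometrically. For fixed $\Theta$, $|\mathcal J|=O(d)$ and $\varepsilon\le\min(2^{-9},1/d)$, Theorem 6.4 gives total size of order $d\log d\,\log(1/\varepsilon)$. This is also optimal in $d$, up to the factor $\log d$.

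## 7 Conclusions

We have shown that one ProxNet of polynomial size solves all coercive LCPs of a given dimension, at a linear rate which does not depend on their conditioning. For each $d$, this determines the optimal size of ReLU emulations of the data-to-solution operator to be of order $\log(\Theta/\varepsilon)$, with upper and lower bounds that differ by a factor polynomial in $d$.

These are results on expressivity in exact arithmetic. The exponent $C$ in Theorem 6.1 is large, and we have not tried to optimize it. The shifts in Lemma 4.2 are obtained by a probabilistic argument. Our ProxNets carry auxiliary variables besides the current iterate, and we do not prove a Lipschitz bound in the data that is uniform in $k$, as in [21, Theorem 5.9]. We leave open whether such a bound is compatible with the optimal rate, and what the exact dependence on $d$ is.
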